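\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\pa}{pa}
\newcommand{\pf}[1]{\medskip\noindent{\it Proof of #1.}}

\begin{document}

\begin{center}
{\large\bf When are association signs transitive?\\
Complete criteria for networks of pairwise studies}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Suppose that separate studies report non-negative marginal associations on some edges of a conditional independence graph. We determine exactly when these reports force a non-negative association between two variables $X$ and $Z$. The answer covers all undirected graphs and all directed acyclic graphs, for ordinal, binary and normal variables. For general ordinal variables, every valid inference follows by repeating the known rule for three variables. For normal variables, and for binary variables on undirected graphs, signs also pass through parallel routes, even when some adjusted associations on those routes are negative. In undirected normal and binary models with the relevant edges studied, the only obstruction is a Wheatstone bridge. Without a bridge, the correlation of $X$ and $Z$ is at least the smallest product of correlations along a chordless path. For directed normal models, we give four rules that decide the question in polynomial time. We also characterize the undirected graphs on which marginal and adjusted associations can be mixed freely.
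\end{quotation}

\section{Introduction}

An association that has not been measured is often judged from others that have. Suppose that trials show that a drug raises two biomarkers, and that two cohort studies, each recording one biomarker, find that higher values go with longer survival. Must the drug go with longer survival? Neither cohort study adjusts for the other biomarker, so either could show a positive association for a biomarker that is in fact harmful. Which assumptions about conditional independence make the conclusion safe nevertheless?

Jiang, Ding and Geng (2015) raise the problem of inferring the sign of one association from published signs of others, and study it for three variables. They show that non-negative density associations of $(X,Y)$ and $(Y,Z)$ carry over to $(X,Z)$ when $X$ and $Z$ are independent given $Y$; see also the composition formula of Karlin (1968). We call this the series rule. The established results for larger graphs start from \emph{conditional} associations. Wellman (1990), VanderWeele and Robins (2010) and Lodhia et al.\ (2023) sign each arrow with the other parents held fixed. Multivariate total positivity signs each pair with all other variables held fixed (Karlin and Rinott, 1980; Fallat et al., 2017). Studies of pairs do not supply such signs. Closest to our setting, Lauritzen and Zwiernik (2022) introduce locally associated normal graphical models, in which marginal correlations on edges are non-negative, and develop their estimation theory. Csikv\'ari and Szegedy (2018) show that all partial correlations are non-negative when the edge correlations share one sufficiently small positive value. To our knowledge, the graphs on which marginal signs are transitive have not been determined.

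In this paper we determine them; Table \ref{tab:sum} summarizes the results. The positive part is a parallel rule, which combines several routes from $X$ to $Z$ using marginal information only. The converse part constructs a counterexample in every graph that our rules do not cover. The Wheatstone bridge is a classical obstruction in electrical networks (Duffin, 1965) and in traffic networks (Milchtaich, 2006), and we borrow the series and parallel decomposition from that literature. Laurent (1997) uses series-parallel graphs to study whether a partial correlation matrix has a completion. Our question concerns the signs in the completion that conditional independence selects.

\begin{table}[h]
\centering
\caption{Necessary and sufficient conditions for transitivity}\label{tab:sum}
\smallskip
\begin{tabular}{lll}\hline
Variables & Undirected graph & Directed acyclic graph\\ \hline
ordinal & series rule (Theorem \ref{th:ord}) & series rule (Theorem \ref{th:ord})\\
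binary & bridge criterion (Theorem \ref{th:bridge}) & series rule (Theorem \ref{th:ord})\\
normal & bridge criterion (Theorem \ref{th:bridge}) & four rules (Theorem \ref{th:dag})\\ \hline
\end{tabular}
\end{table}

Section 2 formulates the problem, and Section 3 gives the criteria. Section 4 allows adjusted associations and treats the Yule--Simpson paradox. Section 5 works through two illustrations, and Section 6 lists what remains open. The proofs are in the Appendix.

\section{Graphs, studies and transitive pairs}

Let $G$ be a finite undirected graph or directed acyclic graph (DAG) whose vertices are random variables. We write $A\perp B\mid C$ for separation in $G$, meaning d-separation in a DAG. A law is Markov to $G$ if each such separation is a conditional independence (Lauritzen, 1996). Some edges are designated as \emph{studied}. Nothing is assumed about the other edges, so $G$ may contain unmeasured variables.

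We consider three classes of laws. The \emph{normal} class consists of the nonsingular multivariate normal laws. The \emph{ordinal} class consists of the strictly positive laws on products of finite sets of real numbers, each set having at least two elements. The \emph{binary} class is the subclass in which every set has two elements.

A pair $(U,V)$ has a non-negative \emph{density association} if its marginal density satisfies
\[
f(u,v)f(u',v')\ge f(u,v')f(u',v)\qquad\text{for all } u<u',\ v<v'.
\]
This is the most stringent of the four measures in Jiang, Ding and Geng (2015), and the correlation $r(U,V)$ is the least stringent. For a normal or binary pair, all four have the same sign.

\begin{defi}
A law is admissible if it is Markov to $G$ and every studied edge has a non-negative density association. A pair $(X,Z)$ of distinct vertices is transitive in a class if $r(X,Z)\ge0$ for every admissible law in that class.
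\end{defi}

The next definition collects the conclusions of the series rule.

\begin{defi}
The serial pairs form the smallest set of unordered pairs such that
\begin{enumerate}
\item[(1)] $(X,Z)$ is serial if it is a studied edge or if $X\perp Z$;
\item[(2)] $(X,Z)$ is serial if $(X,Y)$ and $(Y,Z)$ are serial for some vertex $Y$ with $X\perp Z\mid Y$.
\end{enumerate}
\end{defi}

\section{Transitivity of marginal association signs}

\subsection{Transitivity for ordinal variables}

Without distributional assumptions, the series rule is complete.

\begin{thm}\label{th:ord}
For an undirected graph or a DAG, the following are equivalent:
\begin{enumerate}
\item[(1)] $(X,Z)$ is serial;
\item[(2)] $(X,Z)$ has a non-negative density association under every admissible ordinal law;
\item[(3)] $(X,Z)$ is transitive in the ordinal class.
\end{enumerate}
If they fail, there is a counterexample to (3) with at most four levels per variable. For a DAG, there is a binary counterexample.
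\end{thm}

Thus, beyond the serial pairs, the most stringent premises do not give even the least stringent conclusion. For undirected graphs the proof rests on the following cycle.

\begin{example}\label{ex:ord}
Let $X\in\{0,1,2,3\}$, $A,B\in\{0,1,2\}$ and $Z\in\{0,1\}$ have probabilities $u(x,a)v(x,b)h(a)^zh(b)^z/353$, where $0^0=1$,
\[
u=\begin{pmatrix}25&50&0\\50&1&0\\0&1&1\\0&0&1\end{pmatrix},\qquad
v=\begin{pmatrix}1&0&0\\0&1&0\\0&1&1\\0&0&1\end{pmatrix},\qquad h=(0,10,1).
\]
This law factorizes on the cycle $X-A-Z-B-X$. Multiplied by $353$, the tables of $(X,A)$, $(X,B)$ and $(A,B)$, and the common table of $(Z,A)$ and $(Z,B)$, are
\[
\begin{pmatrix}25&50&0\\50&101&0\\0&112&13\\0&0&2\end{pmatrix},\quad
\begin{pmatrix}75&0&0\\0&151&0\\0&112&13\\0&0&2\end{pmatrix},\quad
\begin{pmatrix}25&50&0\\50&202&11\\0&11&4\end{pmatrix},\quad
\begin{pmatrix}75&53&3\\0&210&12\end{pmatrix}.
\]
All their $2\times2$ minors are non-negative. However, $P(Z=1\mid X=3)=1/2<222/353=P(Z=1)$. Hence $r(X,Z)<0$ once the top level of $X$ is given a large enough value. The zero cells are removed in the Appendix.
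\end{example}

\subsection{Transitivity in undirected normal and binary models}

For normal or binary variables, a cycle does no harm. The difficulty comes from a connection across it.

\begin{example}\label{ex:bridge}
Let $X$ and $Z$ be independent given $(A,B)$, with
\[
r(X,A)=r(Z,B)=0.1,\qquad r(X,B)=r(Z,A)=r(A,B)=0.5 .
\]
For normal variables, $r(X,Z)=\{0.05+0.05-0.5(0.01+0.25)\}/0.75=-0.04$. For variables with values $\pm1$, take $f(x,a,b)=(1+0.1xa+0.5xb+0.5ab)/8$ and $f(z,a,b)=(1+0.5za+0.1zb+0.5ab)/8$. Both are positive and even, so the joint law has only pairwise interactions. The means of $X$ and $Z$ given $(A,B)$ are odd, hence linear, and again $r(X,Z)=-0.04$.
\end{example}

\begin{defi}\label{def:bridge}
A bridge between $X$ and $Z$ in an undirected graph consists of four disjoint connected sets of vertices $\mathcal X\ni X$, $\mathcal A$, $\mathcal B$ and $\mathcal Z\ni Z$, such that no edge joins $\mathcal X$ to $\mathcal Z$ and each of the other five pairs of sets is joined by an edge.
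\end{defi}

A path is \emph{chordless} if no edge joins two of its non-consecutive vertices.

\begin{thm}\label{th:bridge}
Let $G$ be undirected. In the normal class, and also in the binary class, $(X,Z)$ is transitive if and only if
\begin{enumerate}
\item[(1)] there is no bridge between $X$ and $Z$, and
\item[(2)] every edge on a chordless path from $X$ to $Z$ is studied.
\end{enumerate}
Whether both conditions hold can be decided in polynomial time.
\end{thm}

The binary laws here may have interactions of any order within cliques. Sufficiency follows from a quantitative result, which also allows edges of either sign. For a path $\pi$, let $w(\pi)$ be the product of the marginal correlations on its edges.

\begin{thm}\label{th:bound}
Let $X$ and $Z$ be connected in an undirected graph $G$ with no bridge between them, and let $\Pi$ be the set of chordless paths from $X$ to $Z$. If a normal or binary law is Markov to $G$ and $w(\pi)\ge0$ for all $\pi\in\Pi$, then
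\[
r(X,Z)\ \ge\ \min_{\pi\in\Pi}w(\pi).
\]
In the normal case, also $r(X,Z)\le\sum_{\pi\in\Pi}w(\pi)$.
\end{thm}

In particular, strictly positive studies give a strictly positive conclusion. Path product inequalities are known for normal laws with non-negative partial correlations (see Lauritzen, Uhler and Zwiernik, 2019). Theorem \ref{th:bound} assumes nothing about the signs of partial correlations.

A \emph{block} of a graph is a maximal connected subgraph with no cut vertex of its own.

\begin{cor}\label{co:block}
Let all edges of an undirected graph be studied. In the normal class, and also in the binary class, all pairs are transitive if and only if every block is a complete graph or a cycle.
\end{cor}

A normal vector is associated exactly when its correlations are non-negative (Pitt, 1982). Corollary \ref{co:block} therefore identifies the graphs on which every law in the locally associated model of Lauritzen and Zwiernik (2022) is associated.

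\subsection{Transitivity in directed normal models}

For DAGs we need an auxiliary relation. For a set $S$ of vertices not containing $X$, let $\beta(X;S)$ be the coefficient vector in the linear regression of $X$ on $S$. Write $X\rhd S$ if all entries of $\beta(X;S)$ are non-negative under every admissible normal law. Thus $X\rhd\emptyset$ always holds. The statements $X\rhd\{Z\}$ and $Z\rhd\{X\}$ both say that $(X,Z)$ is transitive.

\begin{thm}\label{th:dag}
Let $G$ be a DAG.
\begin{enumerate}
\item[(1)] (Parents) Suppose that $Z$ is not an ancestor of $X$, and let $S$ consist of the parents joined to $Z$ by studied edges. If $X\in S$, then $X\rhd\{Z\}$. Otherwise, $X\rhd\{Z\}$ if and only if $X\perp Z\mid S$ and $X\rhd S$.
\item[(2)] (Deletion) Suppose that $T\in S$ and $X\perp T\mid S\setminus\{T\}$. Then $X\rhd S$ if and only if $X\rhd S\setminus\{T\}$.
\item[(3)] (Series) Suppose that $X\not\perp S$ and $X\perp S\mid Y$ for a vertex $Y\notin S\cup\{X\}$. Then $X\rhd S$ if and only if $X\rhd\{Y\}$ and $Y\rhd S$.
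\item[(4)] (Parallel) Suppose that $S$ is partitioned into non-empty sets with $S_1\perp S_2$ or $S_1\perp S_2\mid X$. Then $X\rhd S$ if and only if $X\rhd S_1$ and $X\rhd S_2$.
\end{enumerate}
If $|S|\ge2$ and none of (2) to (4) applies, then $X\rhd S$ is false. Consequently the rules decide transitivity in the normal class, and they do so in polynomial time.
\end{thm}

The main content is the last assertion: whenever the rules stop, a counterexample exists. Since each rule is an equivalence, it does not matter which applicable rule is chosen.

\section{Transitivity with adjusted associations}

Some studies report associations adjusted for the other variables. In this section $G$ is undirected, and we consider either normal laws or binary laws with pairwise interactions. In both cases
\[
\ln f=\sum_{\text{edges }UV}\theta_{UV}\,uv+\text{terms in single variables}.
\]
The \emph{adjusted association} $\theta_{UV}$ has the sign of the partial correlation, or of the conditional log odds ratio, given all other variables.

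\begin{thm}\label{th:mixed}
In either class, the following are equivalent:
\begin{enumerate}
\item[(1)] $r(X,Z)\ge0$ whenever each edge $UV$ satisfies $r(U,V)\ge0$ or $\theta_{UV}\ge0$;
\item[(2)] no graph obtained from $G$ by deleting a set of edges, possibly empty, has a bridge between $X$ and $Z$.
\end{enumerate}
\end{thm}

Condition (2) is the classical series-parallel condition (Duffin, 1965). Under it, we need not know which studies were adjusted. For a triangle, Theorem \ref{th:mixed} gives the sign conclusion of Corollary 4 of Jiang, Ding and Geng (2015) for normal variables.

If only the association of $X$ and $Z$ is adjusted, we obtain a criterion for the Yule--Simpson paradox.

\begin{cor}\label{co:simpson}
Let $XZ$ be an edge. In either class, there is a law with non-negative correlations on all other edges and with $\theta_{XZ}>0>r(X,Z)$ if and only if deleting the edge $XZ$ leaves a bridge between $X$ and $Z$.
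\end{cor}

\section{Illustrations}

\subsection{A treatment with several surrogates}

Consider the DAG with arrows $X\to Y_i\to Z$ for $i=1,\ldots,k$, where $k\ge2$ and all edges are studied. For normal variables, rule (1) reduces transitivity to $X\rhd\{Y_1,\ldots,Y_k\}$. This holds by rule (4), because the surrogates are independent given $X$.

For instance, let $k=2$, $r(X,Y_1)=r(X,Y_2)=0.8$, $r(Y_1,Z)=0.6$ and $r(Y_2,Z)=0.1$. The standardized coefficient on $Y_2\to Z$ is $-0.48$. The two directed paths then have opposite signs, so a signed DAG gives no conclusion. Theorem \ref{th:dag} guarantees $r(X,Z)\ge0$ from the four marginal signs, and indeed $r(X,Z)=0.34$.

Adding the arrow $Y_1\to Y_2$ removes the guarantee, even if that edge is studied. The guarantee also fails for binary variables on the original DAG, because $(X,Z)$ is not serial. Finally, consider $X\to Y\to Z$ with $Y\leftarrow U\to Z$, the graph of the surrogate paradox (Chen, Geng and Jia, 2007). No rule applies to $X\rhd\{Y,U\}$, so transitivity fails even when all four edges are studied.

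\subsection{A cycle of four studies}

On the undirected cycle $X-A-Z-B-X$, suppose that $r(X,A)=0.6$, $r(A,Z)=0.5$, $r(X,B)=0.5$ and $r(B,Z)=0.1$. The other three edges alone would give $B$ and $Z$ the correlation $0.15$, which exceeds $0.1$. By equation (\ref{eq:edge}) of the Appendix, $\theta_{BZ}<0$, so the law is not totally positive. Theorem \ref{th:bound} nevertheless gives $r(X,Z)\ge0.05$ for binary variables, and $0.05\le r(X,Z)\le0.35$ for normal variables. With data, non-negative simultaneous lower confidence limits for the four correlations can be substituted in the lower bound. This gives a lower confidence limit for $r(X,Z)$.

\section{Discussion and extensions}

We have found all pairs for which non-negative marginal associations on the edges of a known graph force a non-negative association. Distributional assumptions change the answer. A single route can be followed for any ordinal variables, whereas parallel routes cannot be combined without further assumptions. All studies are assumed to concern one population.

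Several cases are not settled here. Our undirected counterexample uses four levels, and we do not have a criterion for variables with at most three. Theorem \ref{th:bound} allows arbitrary edge signs, but our necessity results cover only sign patterns that become non-negative when some variables are reversed. Theorem \ref{th:mixed} covers all choices of adjusted edges at once, and a particular choice may permit more graphs. Chain graphs, which Jiang, Ding and Geng (2015) suggest studying, contain both of our graph classes and remain open in general.

\section*{Appendix}

We use three standard facts about undirected models (Kullback, 1959; Dempster, 1972; Lauritzen, 1996). A positive Markov density factorizes over cliques. Given a law in one of our classes and an undirected graph, the law of maximum entropy with the same clique marginals belongs to that class and is Markov to the graph. The divergence $J(f,g)=\int(f-g)\ln(f/g)$ is positive for $f\ne g$ and does not increase under marginalization. Integrals are sums for discrete variables.

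Let $X$ and $Z$ be connected in an undirected graph $G$. Let $C_1,\ldots,C_k$ be the components of $G-\{X,Z\}$ that contain neighbors of both $X$ and $Z$. Exactly one of the following cases occurs.
\begin{enumerate}
\item[(a)] $X$ and $Z$ are adjacent.
\item[(b)] A vertex $Y$ separates them. Let $C$ be the component of $X$ in $G-Y$. The \emph{pieces} are the graph induced by $C\cup\{Y\}$, with terminals $X,Y$, and the graph $G-C$, with terminals $Y,Z$.
\item[(c)] Neither (a) nor (b) holds, and $k\ge2$. The pieces are the graphs $G_i$ induced by $C_i\cup\{X,Z\}$, with terminals $X,Z$.
\item[(d)] Neither (a) nor (b) holds, and $k=1$.
\end{enumerate}
In case (a), the only chordless path from $X$ to $Z$ is the edge. In case (b), the chordless paths are the concatenations of those of the two pieces. In case (c), they are those of the individual pieces. Call $G$ \emph{reducible} if it can be split repeatedly until every piece is in case (a). Define a \emph{loop} as in Definition \ref{def:bridge}, but without requiring an edge between $\mathcal A$ and $\mathcal B$.

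\begin{lem}\label{le:dec}
In cases (c) and (d) there is a loop between $X$ and $Z$, and in case (d) there is a bridge. A loop or bridge between the terminals of a piece gives one between $X$ and $Z$.
\end{lem}

\noindent{\it Proof.}
In cases (c) and (d), Menger's theorem gives two paths from $X$ to $Z$ with disjoint non-empty interiors $\mathcal A$ and $\mathcal B$. Take $\mathcal X=\{X\}$ and $\mathcal Z=\{Z\}$. In case (d) both interiors lie in $C_1$, and we add to $\mathcal A$ the interior of a shortest path from $\mathcal A$ to $\mathcal B$ in $C_1$. The last assertion is immediate in case (c). In case (b), enlarge the set containing $Y$ by a path between the terminals of the other piece. The new vertices have no neighbors in the original piece except $Y$. \qed

\medskip
For DAGs, let $\pa(Z)$ be the set of parents of $Z$, and let $\an(S)$ consist of $S$ and its ancestors. A \emph{trek} is a path without colliders. It has a unique \emph{top}, from which all its edges point away. A path is \emph{into} an end vertex if its edge there points to that vertex. A walk without colliders between distinct vertices contains a trek between them, which keeps the edge at any end that the walk visits only once. Two vertices outside $C$ are d-connected given $C$ if and only if some walk between them has its colliders in $C$ and its other interior vertices outside $C$ (Shachter, 1998).

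Fix $X$ and a set $S\not\ni X$. A path is \emph{free} if its interior avoids $S\cup\{X\}$. A \emph{link} is a free trek between two members of $S$. An \emph{approach} to a link $\tau$ is a free trek from $X$ that meets $\tau$ exactly in its last vertex. Every free trek from $X$ that meets $\tau$ begins with an approach. A \emph{collision} is a link together with an approach into one of its vertices other than the top. If there is no collision, an approach continued along its link in either direction is a trek.

\begin{lem}\label{le:free}
Suppose that there is no collision and that $X\not\perp T\mid S\setminus\{T\}$ for every $T\in S$. Then a free trek joins $X$ to every $T\in S$.
\end{lem}

\noindent{\it Proof.}
Take a shortest d-connecting walk from $X$ to $T$ given $S\setminus\{T\}$. It visits $X$ and $T$ once. Let $T_1,\ldots,T_{j-1}$ be its successive colliders, and put $T_j=T$. We show that there is a free trek from $X$ to $T_i$, which is into $T_i$ if $i<j$. For $i=1$, the first segment of the walk contains one.

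Suppose that we have one for some $i<j$, and that $T_{i+1}\ne T_i$. The next segment contains a link $\tau$ that is into $T_i$, and into $T_{i+1}$ if $i+1<j$. Our trek begins with an approach to $\tau$. This approach does not end at $T_{i+1}$, since the trek is free. It does not end at $T_i$, since that would be a collision. Continuing it along $\tau$ to $T_{i+1}$ gives the required trek. \qed

\begin{lem}\label{le:attach}
Suppose that $Z$ is not an ancestor of $X$. Take an admissible normal or binary law and a function $h$ of $\pa(Z)$, linear in the normal case. If $\cov(h,T)\ge0$ for every studied edge $T\to Z$, and $\cov(X,h)<0$, then $(X,Z)$ is not transitive in that class.
\end{lem}

\noindent{\it Proof.}
Keep the law on $\an(\pa(Z)\cup\{X\})$, a set that does not contain $Z$. Let $Z$ be $h$ plus independent normal noise, or let $P(Z=1\mid\pa(Z))=1/2+\varepsilon h$ for small $\varepsilon>0$. Make each remaining variable independent of all others. The new law is admissible, and $\cov(X,Z)$ is a positive multiple of $\cov(X,h)$. \qed

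\pf{Theorem \ref{th:ord}}
The series rule (Jiang, Ding and Geng, 2015, Theorem 1) shows that (1) implies (2), and (2) implies (3). Suppose that $(X,Z)$ is not serial.

\smallskip
\emph{Undirected graphs.} The vertices $X$ and $Z$ are connected. If there is no loop, then by Lemma \ref{le:dec} only cases (a) and (b) arise in the splitting. The edges found form a chordless path. One of them is not studied, since otherwise the pair would be serial. Take a binary Markov chain along this path, with a negative correlation on that edge and positive correlations on the others. Make the remaining variables independent. This law is admissible and has $r(X,Z)<0$.

If there is a loop, let all variables in $\mathcal X,\mathcal A,\mathcal B,\mathcal Z$ equal, respectively, the variables $X,A,B,Z$ of Example \ref{ex:ord}. Let the other variables be independent fair bits. The resulting law $p$ is a product of functions of edges and vertices of $G$, and every edge has a non-negative density association.

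It remains to make the law positive. Independently for each variable, replace the value $i$ by $j$ with probability proportional to $\varepsilon^{(i-j)^2}$, where $0<\varepsilon<1$. This kernel has non-negative $2\times2$ minors. By the Cauchy--Binet formula, the resulting positive law $p_\varepsilon$ keeps the non-negative density associations on edges. The maximum entropy law $q_\varepsilon$ with the clique marginals of $p_\varepsilon$ is therefore admissible.

Let $q$ be a limit point of $q_\varepsilon$ as $\varepsilon\to0$. It has the clique marginals of $p$, and the entropies satisfy $H(q)\ge H(p)$. Since $p$ factorizes, $q$ is supported where $p>0$, and $E_q\ln p=E_p\ln p$. Thus $E_q\ln(q/p)=H(p)-H(q)\le0$, and $q=p$. For small $\varepsilon$ we obtain $\cov\{I(X=3),Z\}<0$ under $q_\varepsilon$. Giving the top level of $X$ a large value makes $r(X,Z)<0$.

\smallskip
\emph{DAGs.} We construct a binary counterexample by induction on $|\an(\{X,Z\})|$. By symmetry, assume that $Z$ is not an ancestor of $X$. If $X\in\pa(Z)$, then this edge is not studied, and we apply Lemma \ref{le:attach} to independent variables with $h=-X$.

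Otherwise start from $S=\pa(Z)$, and delete vertices $T$ with $X\perp T\mid S\setminus\{T\}$ one at a time until no further deletion is possible. By the contraction property of d-separation, the final set satisfies
\[
X\perp\{Z\}\cup(\pa(Z)\setminus S)\mid S .
\]
It is not empty, because $X\not\perp Z$.

Suppose that $S=\{Y\}$. For any positive law, choose $h$ linear in $\pa(Z)$ with covariance one with $Y$ and zero with the other parents. Since $E(X\mid\pa(Z))$ is affine in $Y$, $\cov(X,h)$ has the sign of $r(X,Y)$. If $Y\to Z$ is studied, then $(X,Y)$ is not serial. Induction gives an admissible law with $r(X,Y)<0$, and Lemma \ref{le:attach} applies. If $Y\to Z$ is not studied, note that $X\not\perp Y$, so a trek joins $X$ and $Y$. Take a positively correlated Markov chain along it, with the other variables independent, and apply Lemma \ref{le:attach} to $-h$.

Suppose that $|S|\ge2$. It suffices to find an admissible law for which $E(X\mid S)$ is not affine. For then the residual $e$ of $E(X\mid\pa(Z))$ after linear regression on $\pa(Z)$ is not zero. It is uncorrelated with every parent, and $\cov(X,-e)=-\var(e)<0$, so Lemma \ref{le:attach} applies.

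After clearing denominators, affinity of $E(X\mid S)$ is a system of polynomial equations in the probabilities $P(V=1\mid\pa(V))$. The probabilities that are strictly increasing in every parent form a non-empty open set. They give admissible laws, because all variables can then be written as increasing functions of independent uniform variables (Esary, Proschan and Walkup, 1967). Hence it suffices to find any binary law that factorizes according to $G$, gives positive probability to all values of $S$, and violates affinity. In the constructions below, unused variables are independent fair bits.

If there is a collision, let the link join $T$ and $T'$, and let the approach end at $M$. Label the ends so that the top lies on the side of $T$. Copy one fair bit along the approach before $M$, and an independent one along the link from $T$ up to but excluding $M$. Let the vertices from $M$ to $T'$ equal the sum of these bits modulo two. Then $X=T+T'$ modulo two, which is not affine.

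If there is no collision, Lemma \ref{le:free} gives free treks $\pi,\pi'$ from $X$ to distinct $T,T'\in S$. Let $W$ be the last vertex of $\pi'$ on $\pi$. Then $W\notin S$, and $\pi$ together with the rest of $\pi'$ is a tree with branches from $W$ to $X$, $T$ and $T'$. The branch to $X$ may be trivial. If the branches to $T$ and $T'$ are both into $W$, then the branch to $X$ is directed away from $W$, and we can again make $X=T+T'$ modulo two. Otherwise at most one branch is into $W$, since $\pi$ is a trek and there is no collision. No vertex of the tree then has two parents, so every law Markov to the undirected tree is available. Let $X=W$ be a fair bit. Let $T=T'=1$ if $W=1$, and let $T,T'$ be independent fair bits if $W=0$. Then $E(X\mid S)=4TT'/5$, which is not affine. \qed

\pf{Theorems \ref{th:bridge} and \ref{th:bound}}
By Lemma \ref{le:dec}, a graph without a bridge is reducible. We prove the bounds of Theorem \ref{th:bound} for all reducible graphs, by induction on the splitting. Reversing one terminal gives the mirror statement when all path products are non-positive. In particular, the correlation is zero when all products are zero. Case (a) is trivial.

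In case (b), the marginal law on each piece is Markov to that piece. Conditional means given $Y$ are affine, so $r(X,Z)=r(X,Y)r(Y,Z)$. If all path products vanish in one piece, then $r(X,Z)$ and both bounds are zero. Otherwise, after reversing $Y$ if necessary, all path products in both pieces are non-negative. The bounds for the pieces then multiply.

Consider case (c). Integrating out a component of $G-\{X,Z\}$ other than $C_1,\ldots,C_k$ leaves a factor in $x$ alone or in $z$ alone. The remaining density is thus $\prod_i\psi_i$, where $\psi_i$ is a product of functions of cliques of $G_i$. Let $a_i(x,z)$ be the integral of $\psi_i$ over the variables in $C_i$. In both classes,
\[
\ln a_i(x,z)=\theta_i\,xz+\text{terms in single variables}.
\]
Hold the marginal laws of $X$ and $Z$ fixed, and let $\sigma$ be the product of their standard deviations. The coefficient of $xz$ in a bivariate log density is then a strictly increasing function $\lambda$ of the correlation, with $\lambda(0)=0$. It is the log odds ratio for variables with values $0$ and $1$, and $\lambda(t)=t/\{\sigma(1-t^2)\}$ for normal variables. Writing $r=r(X,Z)$, we have
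\begin{equation}\label{eq:sum}
\lambda(r)=\theta_1+\cdots+\theta_k .
\end{equation}

The marginal density on $G_i$ is $f_i=\psi_i\prod_{j\ne i}a_j$, which need not be Markov to $G_i$. Let $g_i$ be Markov to $G_i$ with the same clique marginals, and let $r_i$ be the correlation of $X$ and $Z$ under $g_i$. The edge correlations are unchanged, so the induction hypothesis bounds $r_i$. In particular, $r_i\ge0$.

Now $\ln(f_i/g_i)$ is $\{\lambda(r)-\theta_i\}xz$ plus functions of cliques of $G_i$. The latter have equal means under $f_i$ and $g_i$, so
\[
J(f_i,g_i)=\sigma\{\lambda(r)-\theta_i\}(r-r_i).
\]
In the same way, the divergence between their marginals on $(X,Z)$ is $\sigma\{\lambda(r)-\lambda(r_i)\}(r-r_i)$. Since marginalization does not increase $J$,
\begin{equation}\label{eq:key}
\{\lambda(r_i)-\theta_i\}(r-r_i)\ge0\qquad(i=1,\ldots,k).
\end{equation}

If $r<\min_i r_i$, then (\ref{eq:key}) gives $\theta_i\ge\lambda(r_i)\ge0$ for all $i$. By (\ref{eq:sum}), $\lambda(r)\ge\lambda(r_1)$, a contradiction. If the law is normal and $r>\sum_i r_i$, then (\ref{eq:key}) gives $\theta_i\le\lambda(r_i)$ for all $i$. Hence
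\[
\frac{r}{1-r^2}\le\sum_i\frac{r_i}{1-r_i^2}\le\frac{\sum_ir_i}{1-r^2},
\]
again a contradiction. This completes the induction, and proves Theorem \ref{th:bound}. It also proves sufficiency in Theorem \ref{th:bridge}, the disconnected case being trivial.

Condition (2) of Theorem \ref{th:bridge} is necessary, by a Markov chain along a chordless path as in the proof of Theorem \ref{th:ord}. Now suppose that there is a bridge. The density $f_0$ in Example \ref{ex:bridge} is a product of five pair factors and of factors in single variables. Place each pair factor on one edge between the corresponding sets of the bridge, and each single factor on one vertex of its set. Multiply by $\exp\{-L(u-v)^2\}$ for each edge $UV$ of a spanning tree of each set. Make the unused variables independent.

As $L\to\infty$, the law converges to one in which the variables within each set are equal and the four common values have density $f_0$. This is immediate in the binary case. In the normal case, the precision matrix on the four sets is $K_0+L\Delta$. Here $\Delta$ is positive semidefinite, its kernel consists of the vectors constant on each set, and $K_0$ restricts on this kernel to the precision form of $f_0$. Taking Schur complements shows that $K_0+L\Delta$ is positive definite for large $L$ and that its inverse has the stated limit.

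No edge joins $\mathcal X$ to $\mathcal Z$. So for large $L$, all edges among the used vertices have positive correlations, all other edges have zero correlations, and $r(X,Z)<0$. This proves necessity, and it also shows that a reducible graph has no bridge.

To decide transitivity, carry out the splitting. If case (d) arises, there is a bridge. Otherwise the edges found in case (a) are exactly the edges of chordless paths. The pieces of a split have disjoint non-empty edge sets, so the number of splits is at most the number of edges. \qed

\pf{Corollary \ref{co:block}}
A 2-connected graph that is neither complete nor a cycle has two non-adjacent vertices whose removal leaves it connected (Bryant, 1996). Within such a block, these vertices are in case (d), so there is a bridge between them. Conversely, suppose that all blocks are complete graphs or cycles. For connected $X$ and $Z$, splitting by (b) gives pieces whose terminals share a block. Either the terminals are adjacent, or the block is a cycle and case (c) gives two pieces, each with a unique path between the terminals. Hence $G$ is reducible. \qed

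\pf{Theorem \ref{th:dag}}
Every normal law with positive structural coefficients is admissible. We first verify the four rules.

In (1), let $X\notin S$. If $X\perp Z\mid S$, then $\cov(X,Z)=\beta(X;S)^{\top}\cov(S,Z)$, which gives sufficiency. Suppose that some admissible law has a negative entry $\beta(X;S)_T$. Apply Lemma \ref{le:attach} to the linear function of $S$ that has covariance one with $T$ and zero with the rest of $S$. Next suppose that $X\not\perp Z\mid S$. Then some $T\in\pa(Z)\setminus S$ equals $X$ or is d-connected to $X$ given $S$. By the completeness of d-separation for normal laws (Spirtes, Glymour and Scheines, 2000), $\cov(X,T\mid S)$ is a non-zero rational function of the parameters. It is therefore non-zero for some positive coefficients. Apply Lemma \ref{le:attach} to the residual of $T$ on $S$, with the appropriate sign.

In (2), the coefficient of $T$ is zero and the other coefficients are unchanged.

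In (3), we have $\beta(X;S)=\beta(X;\{Y\})\beta(Y;S)$, which gives sufficiency. The vertex $Y$ lies on every trek from $X$ to $S$, and such a trek exists. So with positive structural coefficients, $\beta(X;\{Y\})>0$, and $\cov(S,Y)$ is non-negative and not zero. Since $\beta(Y;S)^\top\cov(S,Y)>0$, the vector $\beta(Y;S)$ then has a positive entry. By the moral graph criterion, $\an(S\cup\{X\})\setminus\{Y\}$ splits into a side containing $X$ and a side containing $S$, such that each vertex of $\an(S\cup\{X\})$ lies, with its parents, within one side together with $Y$. We can therefore take the two sides from any two standardized admissible laws, join them independently given $Y$, and make the remaining variables independent. The result is admissible. Joining a counterexample on one side to positive coefficients on the other proves necessity.

In (4), if $S_1\perp S_2$, then $\beta(X;S)$ consists of $\beta(X;S_1)$ and $\beta(X;S_2)$. If $S_1\perp S_2\mid X$, use the identity
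\[
\beta(X;S)=\frac{\var(X\mid S)}{\var(X)}\,\var(S\mid X)^{-1}\cov(S,X).
\]
The matrix $\var(S\mid X)$ is block diagonal, so the part of $\beta(X;S)$ indexed by $S_i$ is a positive multiple of $\beta(X;S_i)$.

\smallskip
Now let $|S|\ge2$, and suppose that none of (2) to (4) applies. Since (2) does not apply, $X\not\perp S$. Assume, for a contradiction, that $X\rhd S$.

We shall construct linear structural equations on subgraphs, with the unused variables independent. Each construction has three properties:
\begin{itemize}
\item exactly two members of $S$ are used, and they are linearly independent;
\item $X$ is a linear combination of these two with a negative coefficient;
\item any two used variables have a positive covariance or have no common ancestor in the subgraph.
\end{itemize}
Adding small independent normal errors to all equations then gives an admissible law that contradicts $X\rhd S$. Below, $\xi_1$ and $\xi_2$ are standard normal variables, independent unless stated otherwise. A trek \emph{carries} a value if its top has that value and each other vertex copies its parent on the trek.

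\smallskip
\emph{Step 1: there is no collision.}
Suppose that an approach is into a vertex $M$ of a link from $T$ to $T'$, and that the top lies strictly on the side of $T$. Let the approach without $M$ carry $\xi_1$, and let the part of the link from $T$ up to but excluding $M$ carry $\xi_2$. Put $M=\xi_1+\xi_2$ and copy it to $T'$. Then $X=T'-T$, a contradiction. By Lemma \ref{le:free}, a free trek now joins $X$ to each member of $S$.

\smallskip
\emph{Step 2: all approaches to a link $\tau$ end at the same vertex.}
Suppose that approaches $\pi,\pi'$ end at $M\ne M'$. We may assume that $M$ is not the top of $\tau$. By Step 1, $\pi$ is not into $M$, so it is a directed path from $M$ to $X$. Let $W$ be the last vertex of $\pi'$ on $\pi$, and let $\pi''$ be the part of $\pi'$ from $W$ to $M'$. Then $W\notin\tau$.

The trek $\pi''$ is into $W$. Otherwise it would be directed from $W$ to $M'$, so $M'$ would be the top by Step 1, and we would have a directed cycle through $W$, $M'$ and $M$.

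Take $\tau$, $\pi''$ and the part of $\pi$ from $M$ to $W$, and remove $W$. By Step 1, this is a tree in which no vertex has two parents. Give its root the value $\xi_1$ and copy along every edge, except for one edge of $\tau$ between $M$ and $M'$. On that edge pass to $\xi_2$, with $r(\xi_1,\xi_2)=0.9$. The ends of $\tau$ then equal $\xi_1$ and $\xi_2$, and so do the two parents of $W$. Put $W=\xi_2-\xi_1/2$ and copy it along $\pi$ to $X$. Its covariances with $\xi_1$ and $\xi_2$ are $0.4$ and $0.55$, so we have a contradiction.

Call the common end the \emph{entry} of $\tau$. It is not in $S$, because a free trek from $X$ to either end of $\tau$ avoids the other end.

\smallskip
\emph{Step 3: common vertices.}
Partition $S$ into \emph{groups}, the connected components of the relation of being joined by a link. For a group with at least two members, choose a shortest approach $\alpha_0$ among all approaches to its links. Let $\tau_0$ be the link and $M$ the entry. We claim that
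\begin{enumerate}
\item[(i)] every link of the group that contains $M$ has entry $M$;
\item[(ii)] every free trek from $X$ to a member of the group contains $M$.
\end{enumerate}
For (i), $\alpha_0$ begins with an approach to such a link, and by minimality this approach is all of $\alpha_0$.

Statement (ii) holds for the ends of $\tau_0$. Suppose that it holds for $T$, and that a link $\tau$ joins $T$ to $T'$. If $M\in\tau$, then it holds for $T'$ by (i). If $M\notin\tau$, every approach to $\tau$ continues to a free trek ending at $T$, so the approach contains $M$. Every free trek from $X$ to $T'$ begins with such an approach. This proves (ii).

Thus all free treks from $X$ to a group share a vertex other than $X$. This is also true for a group with one member.

\smallskip
\emph{Step 4: there is more than one group.}
Suppose that $S$ is a single group, with $M$ and $\tau_0$ as in Step 3. Since rule (3) does not apply, there is a d-connecting walk from $X$ to $S$ given $M$. A shortest one meets $S\cup\{X\}$ only at its ends. It passes through $M$, since otherwise it would contain a free trek violating (ii). It passes through $M$ only as a collider, and it has no other colliders. Its first and last segments therefore contain a free trek $\alpha$ from $X$ into $M$ and a free trek $\gamma$ from $S$ into $M$.

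Since $M$ is the entry of $\tau_0$, the trek $\alpha$ is an approach to $\tau_0$. By Step 1, $M$ is the top, so $\tau_0$ consists of two directed paths from $M$ to $S$. Follow $\gamma$ from $M$. If it meets $\tau_0$ again, leave it at the first such vertex and follow the directed path there to its end. In either case we obtain a free trek from $S$ into $M$ that meets one of the two directed paths only at $M$. Together with that path, it forms a link that contains $M$ and whose top is not $M$. By (i), $\alpha$ is an approach to this link. This is a collision, contrary to Step 1.

\smallskip
\emph{Step 5: there cannot be several groups.}
Let the groups be $S_1,\ldots,S_k$, with $k\ge2$. Let $B_i$ be the set of vertices with a directed path to $S_i$, possibly trivial, that avoids $X$. A trek between members of $S$ that avoids $X$ splits into links, so its ends are in one group. Hence the sets $B_i$ are disjoint. All parents of vertices in $B_i$ lie in $B_i\cup\{X\}$.

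If $B_i$ contained no ancestor of $X$, it would be joined to the rest of $\an(S\cup\{X\})$ only by edges out of $X$. Then $S_i\perp S\setminus S_i\mid X$. If no $B_i$ contained a child of $X$, the $B_i$ would be disjoint ancestral sets, and $S_1\perp S\setminus S_1$. Since rule (4) does not apply, every $B_i$ contains an ancestor of $X$, and one of them, say $B_1$, contains a child of $X$.

Consequently, for $i=1,2$ there is a trek $\pi_i$ from some $T_i\in S_i$ into $X$, and there is a directed path $\delta$ from $X$ to $S_1$. We make each of them free by cutting it at the member of $S$ nearest to $X$; this does not change the group of its end. The part of $\pi_i$ from its top to $T_i$ lies in $B_i$, and the other part is directed from the top to $X$. As $B_1$ and $B_2$ are disjoint, $\pi_1$ avoids $B_2$ and $\pi_2$ avoids $B_1$. All vertices of $\delta$ except $X$ lie in $B_1$.

Let $W$ be the first vertex of $\pi_2$, starting from $T_2$, that lies on $\pi_1$. It is outside $B_1\cup B_2$, so on both treks it lies strictly beyond the top, on the side of $X$. By Step 3, $\delta$ meets $\pi_1$ after leaving $X$; let $C$ be the first such vertex. As a proper descendant of $X$, it lies on $\pi_1$ strictly beyond the top, on the side of $T_1$.

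Let the part of $\pi_1$ strictly between $C$ and $W$ carry $\xi_1$, and let the part of $\pi_2$ before $W$ carry $\xi_2$. Put $W=\xi_1+\xi_2$. Copy this value along $\pi_1$ to $X$, and then along $\delta$ up to but excluding $C$. The two parents of $C$ now equal $\xi_1$ and $\xi_1+\xi_2$. Put $C=\xi_1/2+\xi_2$ and copy it to $T_1$. Then $X=2T_1-T_2$, a contradiction. Hence $X\rhd S$ is false.

\smallskip
For the algorithm, use rule (1) on singletons, after interchanging $X$ and $Z$ if necessary, and use rules (2) to (4) on larger sets. No rule enlarges $\an(S\cup\{X\})$, and rule (1) shrinks it. Rules (2) and (4) shrink $S$. Rule (3) produces one singleton query and one query with the same $S$ and a smaller minimum trek length to $S$. So the recursion terminates. With $n$ vertices, each query reduces to singleton queries in $O(n^2)$ steps, and there are at most $n^2$ singleton queries, whose answers we store. Each step needs polynomially many d-separation tests. For rule (4), it suffices to find the components of $S$ under pairwise d-connection. \qed

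\pf{Theorem \ref{th:mixed}}
If (2) fails, use the counterexample of Theorem \ref{th:bridge} on the subgraph that has a bridge. It has pairwise interactions, and $\theta_{UV}=0$ on the deleted edges. So (1) fails.

Now assume (2), and take a law satisfying the premise of (1). Let $N$ be a subgraph with terminals $U,V$ whose other vertices have no edges outside $N$. Suppose that no subgraph of $N$ has a bridge between $U$ and $V$. Integrate the factors of $N$ over its non-terminal vertices, and let $\theta_N$ be the coefficient of $uv$ in the logarithm of the result. With correlations taken under the full law, we show by induction on the size of $N$ that
\begin{equation}\label{eq:or}
r(U,V)<0\quad\Longrightarrow\quad\theta_N\ge0 .
\end{equation}
Let $t=r(U,V)<0$. If $U$ and $V$ are not connected in $N$, then $\theta_N=0$. In case (a), $\theta_N=\theta_{UV}+\theta_{N-UV}\ge0$. In case (c), $\theta_N$ is the sum of the coefficients of the pieces. Case (d) is excluded by Lemma \ref{le:dec}.

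In case (b), let $\theta_1,\theta_2$ be the coefficients of the pieces with terminals $U,Y$ and $Y,V$. Integrating out $Y$ shows that $\theta_N$ has the sign of $\theta_1\theta_2$. The marginal law of $(U,Y,V)$ has pairwise interactions, with $\theta_1$ on $UY$ and $\theta_2$ on $YV$. Put $p=r(U,Y)$ and $q=r(Y,V)$. Then $\theta_1$ has the sign of $E\{\cov(U,Y\mid V)\}$, which is the sign of $p-tq$. Likewise $\theta_2$ has the sign of $q-tp$.

Suppose that $\theta_1<0$. By induction $p\ge0$, and $p<tq$ gives $q<0$. By induction $\theta_2\ge0$, so $q\ge tp$. But then $tq\le t^2p\le p$, a contradiction. Hence $\theta_1\ge0$, and by symmetry $\theta_2\ge0$. This proves (\ref{eq:or}).

For $N=G$ with terminals $X,Z$, the coefficient $\theta_N$ has the sign of $r(X,Z)$. So (\ref{eq:or}) excludes $r(X,Z)<0$. \qed

\pf{Corollary \ref{co:simpson}}
Let $G_0$ be $G$ without the edge $XZ$. Given the density $f$, let $g$ be Markov to $G_0$ with the same marginals on the cliques of $G_0$. Let $r_0$ be the correlation of $X$ and $Z$ under $g$. As in the proof of Theorem \ref{th:bound},
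\begin{equation}\label{eq:edge}
J(f,g)=\sigma\,\theta_{XZ}\{r(X,Z)-r_0\}.
\end{equation}
If $G_0$ has no bridge and $\theta_{XZ}>0$, then $r(X,Z)\ge r_0\ge0$ by Theorem \ref{th:bridge}. If $G_0$ has a bridge, multiply the counterexample of Theorem \ref{th:bridge} by $\exp(\varepsilon xz)$ and normalize. For small $\varepsilon>0$, its strict inequalities persist and its unused variables remain independent. \qed

\section*{References}
\begin{description}
\item \textsc{Bryant, V.} (1996). A characterisation of some 2-connected graphs and a comment on an algorithmic proof of Brooks' theorem. \textit{Discrete Math.} \textbf{158}, 279--281.
\item \textsc{Chen, H., Geng, Z.} and \textsc{Jia, J.} (2007). Criteria for surrogate end points. \textit{J. Roy. Statist. Soc. Ser. B} \textbf{69}, 919--932.
\item \textsc{Csikv\'ari, P.} and \textsc{Szegedy, B.} (2018). On Sidorenko's conjecture for determinants and Gaussian Markov random fields. arXiv:1801.08425.
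\item \textsc{Dempster, A. P.} (1972). Covariance selection. \textit{Biometrics} \textbf{28}, 157--175.
\item \textsc{Duffin, R. J.} (1965). Topology of series-parallel networks. \textit{J. Math. Anal. Appl.} \textbf{10}, 303--318.
\item \textsc{Esary, J. D., Proschan, F.} and \textsc{Walkup, D. W.} (1967). Association of random variables, with applications. \textit{Ann. Math. Statist.} \textbf{38}, 1466--1474.
\item \textsc{Fallat, S., Lauritzen, S., Sadeghi, K., Uhler, C., Wermuth, N.} and \textsc{Zwiernik, P.} (2017). Total positivity in Markov structures. \textit{Ann. Statist.} \textbf{45}, 1152--1184.
\item \textsc{Jiang, Z., Ding, P.} and \textsc{Geng, Z.} (2015). Qualitative evaluation of associations by the transitivity of the association signs. \textit{Statist. Sinica} \textbf{25}, 1065--1079. arXiv:1405.4258.
\item \textsc{Karlin, S.} (1968). \textit{Total Positivity.} Stanford University Press.
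\item \textsc{Karlin, S.} and \textsc{Rinott, Y.} (1980). Classes of orderings of measures and related correlation inequalities. I. \textit{J. Multivariate Anal.} \textbf{10}, 467--498.
\item \textsc{Kullback, S.} (1959). \textit{Information Theory and Statistics.} Wiley.
\item \textsc{Laurent, M.} (1997). The real positive semidefinite completion problem for series-parallel graphs. \textit{Linear Algebra Appl.} \textbf{252}, 347--366.
\item \textsc{Lauritzen, S.} (1996). \textit{Graphical Models.} Oxford University Press.
\item \textsc{Lauritzen, S., Uhler, C.} and \textsc{Zwiernik, P.} (2019). Maximum likelihood estimation in Gaussian models under total positivity. \textit{Ann. Statist.} \textbf{47}, 1835--1863.
\item \textsc{Lauritzen, S.} and \textsc{Zwiernik, P.} (2022). Locally associated graphical models and mixed convex exponential families. \textit{Ann. Statist.} \textbf{50}, 3009--3038.
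\item \textsc{Lodhia, A., H\"utter, J.-C., Uhler, C.} and \textsc{Zwiernik, P.} (2023). Positivity in linear Gaussian structural equation models. arXiv:2305.19884.
\item \textsc{Milchtaich, I.} (2006). Network topology and the efficiency of equilibrium. \textit{Games Econom. Behav.} \textbf{57}, 321--346.
\item \textsc{Pitt, L. D.} (1982). Positively correlated normal variables are associated. \textit{Ann. Probab.} \textbf{10}, 496--499.
\item \textsc{Shachter, R. D.} (1998). Bayes-ball: the rational pastime. \textit{Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence}, 480--487.
\item \textsc{Spirtes, P., Glymour, C.} and \textsc{Scheines, R.} (2000). \textit{Causation, Prediction, and Search}, 2nd edition. MIT Press.
\item \textsc{VanderWeele, T. J.} and \textsc{Robins, J. M.} (2010). Signed directed acyclic graphs for causal inference. \textit{J. Roy. Statist. Soc. Ser. B} \textbf{72}, 111--127.
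\item \textsc{Wellman, M. P.} (1990). Fundamental concepts of qualitative probabilistic networks. \textit{Artificial Intelligence} \textbf{44}, 257--303.
\end{description}

\end{document}
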